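# A NOTE ON THE SIZE AND SHAPE OF THE SET OF CRITICAL MULTIPLIERS FOR LIPSCHITZ-CONTINUOUS KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how large the set of critical multipliers of a Karush–Kuhn–Tucker system can be when the derivatives of the data are only Lipschitz-continuous. For optimization problems whose derivatives are also directionally differentiable at the solution, we prove a Sard-type theorem with sharp rank thresholds. It implies that, under the Mangasarian–Fromovitz condition and quadratic growth, almost every multiplier is noncritical if the critical cone has dimension at most three. In dimension four, all multipliers can be critical. In the same class of problems, every closed subset of $\mathbb R^l$ is the set of critical multipliers at a stationary point of a problem with $l$ equality constraints, multiplier set $\mathbb R^l$, and $\min\{l+3,\,2l+1\}$ variables. This number cannot be lowered, even for compact sets. If either directional differentiability or the optimization structure is dropped, the exact number for compact sets becomes $l+1$.

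## 1 Introduction

For a mapping $\Phi:\mathbb R^n\to\mathbb R^n$ and differentiable mappings $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$, consider the Karush–Kuhn–Tucker (KKT) system

$$\Psi(x,\lambda,\mu)=0,\quad h(x)=0,\quad \mu\ge0,\quad g(x)\le0,\quad \langle\mu,g(x)\rangle=0, \tag{1.1}$$

where $\Psi(x,\lambda,\mu)=\Phi(x)+h'(x)^{\rm T}\lambda+g'(x)^{\rm T}\mu$. When $\Phi=f'$, this is the KKT system of the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0. \tag{1.2}$$

We fix a point $\bar x$ for which the set $\mathcal M$ of multipliers $\nu=(\lambda,\mu)$ solving (1.1) with $x=\bar x$ is nonempty. Throughout, $\Phi$, $h'$ and $g'$ are Lipschitz-continuous near $\bar x$. Let $A=\{i\mid g_i(\bar x)=0\}$ and, for a given multiplier, let $A_+=\{i\in A\mid\mu_i>0\}$ and $A_0=A\setminus A_+$. The critical cone

$$\begin{aligned}C&=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le0,\ \langle\Phi(\bar x),\xi\rangle\le0\}\\&=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0,\ g'_{A_0}(\bar x)\xi\le0\}\end{aligned}$$

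does not depend on the multiplier.

Following Izmailov, Kurennoy and Solodov [9], we call $\nu\in\mathcal M$ *critical along* $\xi\in C\setminus\{0\}$ if some cluster point $d$ of $\Psi(\bar x+t\xi,\nu)/t$ as $t\to0+$ satisfies

$$d+h'(\bar x)^{\rm T}\eta+g_A'(\bar x)^{\rm T}\zeta=0,\qquad \zeta_i\ge0,\quad \zeta_i\langle g_i'(\bar x),\xi\rangle=0\quad(i\in A_0) \tag{1.3}$$

with some $\eta$ and $\zeta$. Let $\mathcal K\subset\mathcal M$ be the set of *critical* multipliers, that is, of those critical along at least one direction. By [9, Corollary 2.1], a multiplier $\bar\nu$ is noncritical if and only if there is $\ell>0$ such that the error bound

$$\|x-\bar x\|+\operatorname{dist}(\nu,\mathcal M)\le\ell\,\big\|\big(\Psi(x,\nu),\,h(x),\,\min\{\mu,-g(x)\}\big)\big\| \tag{1.4}$$

holds for all $(x,\nu)$ near $(\bar x,\bar\nu)$. The same corollary shows that this is equivalent to upper Lipschitz stability under canonical perturbations. Since (1.4) is required on a neighborhood, $\mathcal K$ is closed.

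For twice differentiable data, these equivalences go back to [8, 5, 12]. Versions for composite and semidefinite problems were obtained in [14, 18]. The bound (1.4) underlies the local convergence theory of stabilized Newton-type methods [12], so it matters how many multipliers satisfy it. With twice differentiable data and $m=0$, the answer is elementary. The set $\mathcal K$ is the zero set of a determinant that is polynomial in $\lambda$, so it is either all of $\mathcal M$ or a null set. The view that critical multipliers usually form a thin subset of $\mathcal M$ recurs in the literature; see [13, 10].

In the Lipschitzian setting there is no determinant, and we know of no study of the size or shape of $\mathcal K$. Example 2.1 of [9] suggests what takes the determinant's place. There $f(x)=\|x\|^2/2$ and $h$ is a scalar function, positively homogeneous of degree two. For such data the critical multipliers are the numbers $-1/(2c)$, where $c$ is a nonzero critical value of $h$ on the unit sphere. The question is thus one of Sard type, for functions with Lipschitzian gradients.

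The link between eigenvalues of homogeneous potential operators and Sard's theorem is classical [6]. We also draw on the following work on critical values.

- Bates [1] proved Sard's theorem for $C^{k,1}$ mappings. Our covering argument follows the method of [1, 17].
- Whitney [16] showed that the theorem fails for low smoothness. Step 1 of Lemma 3.1 adapts Grinberg's version of this example [7], which is based on sums of Cantor sets; see also [4].
- Realization of prescribed sets as critical values of scalar functions is studied in [2, 19].

These works do not give the results below, which concern families with several parameters and depend on a rank condition.

Our purpose is to find when $\mathcal K$ must be thin, and what it can look like otherwise. Section 2 proves a Sard-type theorem for optimization problems with directionally differentiable derivatives. Section 3 shows that its thresholds are exact, and that with enough variables closedness is the only restriction on $\mathcal K$ for equality-constrained problems with $\mathcal M=\mathbb R^l$. It also determines the least number of variables needed to obtain all compact sets.

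We use the following conventions. The dimension of a convex set is that of its affine hull, and $k=\dim\mathcal M$. For subsets of $\mathcal M$, the words *null* and *almost every* refer to $k$-dimensional Hausdorff measure; for $k=0$, null means empty. A negative upper bound on the Hausdorff dimension $\dim_H$ also means that the set is empty. *Homogeneous* always means positively homogeneous.

A *singular zero* of a function is a point where the function and its gradient both vanish. Singular zeros are preserved by $C^1$ changes of variables and by multiplication by nonvanishing $C^1$ functions. If $F$ is $C^1$ and homogeneous of degree two, Euler's identity $\langle F'(x),x\rangle=2F(x)$ shows that every zero of $F'$ is a singular zero of $F$. If $F$ is homogeneous of degree two and $C^2$ off the origin, then $F'$ is Lipschitz-continuous and semismooth, and it coincides with its own directional derivative at $0$.

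## 2 Size of the set of critical multipliers

This section uses the following assumption, which holds in particular for optimization problems with semismooth derivatives.

**(D)** $\Phi=f'$, and $f'$, $h'$, $g'$ are directionally differentiable at $\bar x$ in every direction.

Let $\varphi$ be $f$ or a component of $h$ or $g$. The functions

$$\xi\mapsto t^{-2}\big(\varphi(\bar x+t\xi)-\varphi(\bar x)-t\langle\varphi'(\bar x),\xi\rangle\big)$$

vanish at $0$. On bounded sets their gradients have a common Lipschitz constant, and by (D) these gradients converge pointwise as $t\to0+$. Hence the functions converge in $C^1$ on bounded sets. The limit $Q_\varphi$ is homogeneous of degree two and has a Lipschitzian gradient, and $Q_\varphi'(\xi)$ is the directional derivative of $\varphi'$ at $\bar x$. Moreover,

$$\varphi(\bar x+t\xi+t^2z)=\varphi(\bar x)+t\langle\varphi'(\bar x),\xi\rangle+t^2\big(\langle\varphi'(\bar x),z\rangle+Q_\varphi(\xi)\big)+o(t^2). \tag{2.1}$$

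Put

$$Q(\xi,\nu)=Q_f(\xi)+\langle\lambda,Q_h(\xi)\rangle+\langle\mu,Q_g(\xi)\rangle.$$

The vector $d$ in (1.3) is then necessarily $\frac{\partial Q}{\partial\xi}(\xi,\nu)$.

For $\xi\in C\setminus\{0\}$, let

$$I(\xi)=\{i\in A\mid\langle g_i'(\bar x),\xi\rangle=0\},\qquad S(\xi)=\ker h'(\bar x)\cap\ker g'_{I(\xi)}(\bar x),$$

and let $\pi_\xi$ be the orthogonal projector onto $S(\xi)$. Since $A_+\subset I(\xi)$, all points of $S(\xi)$ near $\xi$ lie in $C$. Thus $\dim S(\xi)\le\dim C$. In (1.3) we have $\zeta_i=0$ for $i\notin I(\xi)$, so criticality along $\xi$ implies

$$\pi_\xi\frac{\partial Q}{\partial\xi}(\xi,\nu)=0. \tag{2.2}$$

For $m=0$, condition (2.2) is also sufficient.

**Definition 2.1** For $\xi\in C\setminus\{0\}$, let $s(\xi)=\dim S(\xi)$, and let $r(\xi)$ be the rank of the affine mapping $\nu\mapsto\pi_\xi\frac{\partial Q}{\partial\xi}(\xi,\nu)$ on the affine hull of $\mathcal M$. The direction $\xi$ is *neutral* if $Q(\xi,\nu)=0$ for all $\nu\in\mathcal M$.

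For $m=0$, the equality $r(\xi)=k$ is 2-regularity of $h$ in the direction $\xi$, as studied for mappings with Lipschitzian derivatives in [11].

Let $\mathcal K_{s,r}$ be the set of multipliers critical along some nonneutral $\xi$ with $s(\xi)=s$ and $r(\xi)=r$. Define $\mathcal K^0_{s,r}$ in the same way using neutral directions. These finitely many sets cover $\mathcal K$.

**Theorem 2.1** *Assume* (D).

(a) *If $r\ge s-2$, then $\mathcal K_{s,r}$ is null, and $\dim_H\mathcal K_{s,r}\le k-(r-s+2)/2$.*

(b) *If $2r\ge s$, then $\dim_H\mathcal K^0_{s,r}\le k-(2r-s+1)$. In particular, $\mathcal K^0_{s,r}$ is null.*

**Proof.** *Step 1: localization.* There are finitely many subspaces $S(\xi)$, so we may fix one of them, $S$, of dimension $s$. Parametrize the affine hull of $\mathcal M$ isometrically by $w\in\mathbb R^k$, and write

$$Q(\xi,\nu)=F(\xi,w)=q_0(\xi)+\langle w,q(\xi)\rangle,\qquad\xi\in S.$$

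With derivatives taken within $S$, condition (2.2) reads

$$q_0'(\xi)+q'(\xi)^{\rm T}w=0, \tag{2.3}$$

and $r(\xi)=\operatorname{rank}q'(\xi)$. By Euler's identity, (2.3) implies $F(\xi,w)=0$. Hence a direction satisfying (2.3) is neutral exactly when $q(\xi)=0$. Since $q'(\xi)\xi=2q(\xi)$, we obtain

$$r(\xi)\ge1\quad\text{if some multiplier is critical along the nonneutral direction }\xi. \tag{2.4}$$

In both (a) and (b) we may therefore assume that $1\le r\le k$.

Fix a solution $(\xi^0,w^0)$ of (2.3) with $\|\xi^0\|=1$ and $\operatorname{rank}q'(\xi^0)=r$. Let $H=\{\xi\in S\mid\langle\xi,\xi^0\rangle=1\}$. For small $\varepsilon>0$, let $\Sigma$ be the compact set of solutions $(\xi,w)\in H\times\mathbb R^k$ of (2.3) with $\|\xi-\xi^0\|\le\varepsilon$ and $\|w-w^0\|\le\varepsilon$. By homogeneity and the Lindelöf property, countably many sets of this form account for all the multipliers in question. It suffices to estimate the projection of $\Sigma$ onto $\mathbb R^k$, with $q(\xi^0)\ne0$ in case (a). In case (b) we have $q(\xi^0)=0$, and only the part of $\Sigma$ where $q(\xi)=0$ is needed.

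Reorder the coordinates so that $w=(w^1,w^2)$ and $q=(q^1,q^2)$, where $q^1$ has $r$ components and $G(\xi)=(q^1)'(\xi)$ has rank $r$ at $\xi^0$. For small $\varepsilon$, equation (2.3) gives, on $\Sigma$,

$$w^1=-\big(G(\xi)G(\xi)^{\rm T}\big)^{-1}G(\xi)\big(q_0'(\xi)+(q^2)'(\xi)^{\rm T}w^2\big).$$

Let $E=\{(\xi,w^2)\mid(\xi,w)\in\Sigma\}$. This is a compact subset of the affine space $H\times\mathbb R^{k-r}$, whose dimension is

$$N=s-1+k-r.$$

The projection of $\Sigma$ is $\Lambda(E)$, where $\Lambda(\xi,w^2)=w$ is Lipschitz-continuous on $E$.

*Step 2: neutral directions.* Suppose that $q(\xi^0)=0$. Then $G(\xi^0)\xi^0=0$, so the restriction of $q^1$ to $H$ still has rank $r$ at $\xi^0$. Its zero set near $\xi^0$ is a $C^1$ manifold of dimension $s-1-r$. The relevant part of $\Lambda(E)$ is therefore a Lipschitzian image of a set of dimension at most

$$(s-1-r)+(k-r)=k-(2r-s+1).$$

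This proves (b).

*Step 3: a covering estimate.* Now suppose that $q(\xi^0)\neq0$, and take $\varepsilon$ so small that $\|q\|$ is bounded away from zero on the directions occurring in $\Sigma$. Let $e,\tilde e\in E$ be at distance at most $\delta\le1$, and let $(\xi,w)$ and $(\tilde\xi,\tilde w)$ be the corresponding points of $\Sigma$. Both $\Delta\xi=\tilde\xi-\xi$ and $\Delta w=\tilde w-w$ are $O(\delta)$, and

$$0=F(\tilde\xi,\tilde w)=F(\tilde\xi,w)+\langle\Delta w,q(\xi)\rangle+\langle\Delta w,q(\tilde\xi)-q(\xi)\rangle. \tag{2.5}$$

The last term is $O(\delta^2)$. So is $F(\tilde\xi,w)$, because $\xi$ is a singular zero of $F(\cdot,w)$ and the gradient of this function is Lipschitz-continuous. Thus, with $c$ independent of $e$ and $\delta$,

$$\Lambda(E\cap B(e,\delta))\subset w+\{z\mid\|z\|\le c\delta,\ |\langle q(\xi),z\rangle|\le c\delta^2\}, \tag{2.6}$$

where $B(e,\delta)$ is the closed ball.

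The set on the right is covered by $O(\delta^{-(k-1)})$ balls of radius $\delta^2$. The set $E$ is covered by $O(\delta^{-N})$ balls of radius $\delta$ centered in $E$. Consequently,

$$\dim_H\Lambda(E)\le\frac{N+k-1}{2}=k-\frac{r-s+2}{2}.$$

This proves (a), except for nullity when $r=s-2$.

*Step 4: the borderline case.* Let $r=s-2$, so that $N=k+1$. By (2.6), uniformly in $e\in E$,

$$\operatorname{meas}\Lambda(E\cap B(e,\delta))=O(\delta^N). \tag{2.7}$$

We claim that for almost every $e\in E$ the right-hand side can be replaced by $o(\delta^N)$.

Restrict $q_0$ and $q$ to $H$. By Rademacher's theorem, for almost every $e=(\xi,w^2)\in E$ the gradients of these restrictions are differentiable at $\xi$. Fix such an $e$. Let $M$ be the symmetric Hessian of $F(\cdot,w)|_H$ at $\xi$, and let $J$ be the Jacobian of $q|_H$ at $\xi$. Expanding (2.3) along $H$, and expanding (2.5), we obtain, uniformly in $\tilde e\in E\cap B(e,\delta)$,

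$$M\Delta\xi+J^{\rm T}\Delta w=o(\delta),$$

$$\tfrac12\langle M\Delta\xi,\Delta\xi\rangle+\langle q(\xi),\Delta w\rangle+\langle J^{\rm T}\Delta w,\Delta\xi\rangle=o(\delta^2).$$

Substituting the first relation into the second gives

$$\langle q(\xi),\Delta w\rangle=\tfrac12\langle M\Delta\xi,\Delta\xi\rangle+o(\delta^2).$$

With $M^+$ the pseudoinverse of $M$, we have $\langle M\Delta\xi,\Delta\xi\rangle=\langle M^+M\Delta\xi,M\Delta\xi\rangle$. Using the first relation once more, we conclude that $p(\Delta w)=o(\delta^2)$, where

$$p(z)=\langle q(\xi),z\rangle-\tfrac12\langle M^+J^{\rm T}z,J^{\rm T}z\rangle.$$

Near $0$, the derivative of $p$ in the direction $q(\xi)/\|q(\xi)\|$ is at least $\|q(\xi)\|/2$. By Fubini's theorem, the set where $\|z\|\le c\delta$ and $|p(z)|\le o(\delta^2)$ has measure $o(\delta^{k+1})$. The claim follows.

Given $\tau>0$, Vitali's covering theorem now provides disjoint balls $B(e_i,\delta_i)$, with $e_i\in E$ and $\delta_i\le1$, that cover $E$ up to a null set and satisfy

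$$\operatorname{meas}\Lambda(E\cap B(e_i,\delta_i))\le\tau\delta_i^N.$$

The sum $\sum_i\delta_i^N$ is bounded by a constant depending only on $E$. By (2.7), $\Lambda$ maps null subsets of $E$ to null sets. Hence $\operatorname{meas}\Lambda(E)=O(\tau)$, and letting $\tau\to0$ completes the proof. ∎

**Remark 2.1** For $s=3$, nullity in (a) can also be derived from Bates's theorem [1], applied to the projection onto $\mathbb R^k$ of the $C^{1,1}$ hypersurface $F=0$. For $s\ge4$ that route requires more smoothness than is available. The rank condition compensates for this.

Recall that *quadratic growth* means that $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for some $c>0$ and all feasible $x$ near $\bar x$. We abbreviate the Mangasarian–Fromovitz constraint qualification to MFCQ.

**Corollary 2.1** *Assume* (D), *and suppose that there are no neutral directions. The latter holds, in particular, under MFCQ and quadratic growth. If $\dim C\le3$, then the multipliers around which* (1.4) *holds form a relatively open subset of $\mathcal M$ of full measure. If $\dim C\le2$, then $\dim_H\mathcal K\le k-1/2$.*

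**Proof.** Both conclusions follow from Theorem 2.1(a), relation (2.4), and the inequality $s(\xi)\le\dim C$.

To exclude neutral directions under MFCQ and quadratic growth, we use the standard duality argument (cf. [3]). Suppose that $\xi$ is neutral, and consider the linear program

$$\begin{aligned}&\text{minimize}_z&&\langle f'(\bar x),z\rangle+Q_f(\xi)\\&\text{subject to}&&h'(\bar x)z+Q_h(\xi)=0,\quad g_A'(\bar x)z+Q_{g_A}(\xi)\le0.\end{aligned}$$

Its dual maximizes $Q(\xi,\cdot)$ over $\mathcal M$ and so has value $0$. Hence the program has a solution $z$ with value $0$.

By (2.1), the point $x(t)=\bar x+t\xi+t^2z$ violates the constraints of (1.2) by $o(t^2)$, and $f(x(t))\le f(\bar x)+o(t^2)$. Under MFCQ, the distance from a point near $\bar x$ to the feasible set is at most a constant times its constraint violation [15]. So there are feasible points $x(t)+o(t^2)$, and they contradict quadratic growth. ∎

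With equality constraints only, Theorem 2.1 also restricts the shape of $\mathcal K$.

**Corollary 2.2** *Assume* (D), *let $m=0$ and $k\geq1$, and put $s=\dim\ker h'(\bar x)$. Almost every critical multiplier lies in an affine subset of $\mathcal K$ whose codimension in $\mathcal M$ is at most*

$$\max\{s-3,\ \lfloor(s-1)/2\rfloor\}.$$

*In particular, if $s\le2$, then $\mathcal K$ is either null or equal to $\mathcal M$. If $\mathcal K$ has positive measure and contains no line, then $s\ge\min\{k+3,\,2k+1\}$.*

**Proof.** Here $s(\xi)=s$ for every $\xi$. By (2.2), the multipliers critical along $\xi$, if there are any, form an affine set of codimension $r(\xi)$. By Theorem 2.1, almost every critical multiplier is critical along a direction with $r(\xi)\le s-3$ or $2r(\xi)\le s-1$. If $\mathcal K$ contains no line, then $r(\xi)=k$ for this direction. ∎

## 3 Systems with prescribed critical multipliers

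We say that (1.1) *realizes* a set $K\subset\mathbb R^l$, $l\ge1$, if $m=0$, $\bar x=0$, $\mathcal M=\mathbb R^l$ and $\mathcal K=K$. In this situation $\Phi(0)=0$ and $h'(0)=0$. By Lipschitz continuity,

$$\lambda\in\mathcal K\iff\liminf_{x\to0}\frac{\|\Psi(x,\lambda)\|}{\|x\|}=0. \tag{3.1}$$

If $f$ and $h$ are homogeneous of degree two, this says that the Lagrangian $L_\lambda=f+\langle\lambda,h\rangle$ has a singular zero other than the origin.

Write $y=(t,u,v)\in\mathbb R\times\mathbb R^{l-1}\times\mathbb R^2$ and $\lambda=(\lambda_1,\lambda')\in\mathbb R\times\mathbb R^{l-1}$. For $\phi\in C^1(\mathbb R^{l+2})$, let $T(\phi)$ be the set of those $\lambda$ for which

$$y\mapsto\phi(y)+\lambda_1+\langle\lambda',u\rangle$$

has a singular zero. The difficulty in prescribing $T(\phi)$ is to create many singular zeros without creating unwanted ones. We achieve this by keeping $\phi$ monotone in $t$.

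**Lemma 3.1** *For every compact $K\subset\mathbb R^l$ there is a compactly supported $p\in C^2(\mathbb R^{l+2})$ such that $\phi(y)=t+p(y)$ satisfies $T(\phi)=K$.*

**Proof.** *Step 1: a function of three variables.* Let $Z\subset[0,1]$ be the Cantor set obtained by removing, at each stage, the open middle fifth of every remaining interval. The gaps of stage $j\ge1$ have length $a_j=\frac15(\frac25)^{j-1}$. Put $b_j=\frac67\,8^{-j}$. Fix a $C^\infty$ function $\kappa$ with integral $1$ that is positive on $(0,1)$ and zero elsewhere.

Define $\gamma$ by $\gamma(0)=0$ and

$$\gamma'(t)=\begin{cases}0,&t\in Z,\\ (b_j/a_j)\,\kappa((t-\alpha)/a_j),&t\text{ in a gap }(\alpha,\alpha+a_j),\\ \exp(-1/\operatorname{dist}(t,[0,1])),&t\notin[0,1].\end{cases}$$

The contribution of stage $j$ to $\gamma'$ has $C^1$ norm $O(b_j/a_j^2)=O((25/32)^j)$. Hence $\gamma\in C^2(\mathbb R)$, and $\gamma'>0$ off $Z$.

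Over an interval remaining after stage $j$, the function $\gamma$ increases by $\sum_{i>j}2^{i-j-1}b_i=8^{-j}/7$. Since $8^{-j}/7+b_j=8^{-j}$, it follows that

$$\gamma(Z)=\Big\{\sum_{j\ge1}\epsilon_j8^{-j}\ \Big|\ \epsilon_j\in\{0,1\}\Big\}.$$

Every octal digit has the form $\epsilon+2\epsilon'+4\epsilon''$ with $\epsilon,\epsilon',\epsilon''\in\{0,1\}$. Therefore $W(t,v)=\gamma(t)+2\gamma(v_1)+4\gamma(v_2)$ satisfies

$$W\in C^2(\mathbb R^3),\qquad W'=0\ \text{ on }Z^3,\qquad W(Z^3)=[0,1]. \tag{3.2}$$

*Step 2: creating singular zeros.* Choose $c\in\mathbb R$ and $\rho>0$ such that $0\le c-\lambda_1-\|\lambda'\|^2/2\le\rho$ on $K$. Put

$$\phi_0(y)=\rho W(t,v)-c-\|u\|^2/2.$$

A point $y$ with $(t,v)\in Z^3$ is a singular zero of $\phi_0+\lambda_1+\langle\lambda',u\rangle$ for exactly one $\lambda$, namely

$$\Lambda(y)=\big(c-\rho W(t,v)-\|u\|^2/2,\ u\big).$$

The set $E=\{y\mid(t,v)\in Z^3,\ \Lambda(y)\in K\}$ is compact, and $\Lambda(E)=K$ by (3.2).

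Write $\phi_0(y)=\rho\gamma(t)+\psi(u,v)$, and choose three auxiliary functions:

- a smooth compactly supported $\theta(u,v)\in[0,1]$, equal to $1$ near the projection of $E$;
- a function $\Gamma\in C^2(\mathbb R)$ with $\Gamma=\rho\gamma$ on $[-1,2]$, $\Gamma'>0$ off $Z$, and $\Gamma(t)=t$ for $|t|\ge t_*$, where $t_*>2$ is large;
- a smooth compactly supported $\sigma(t)$, equal to $1$ on $[-t_*,t_*]$, with $|\sigma'|\max|\theta\psi|<1$.

Set

$$\phi_1(y)=t+\theta(u,v)\big(\Gamma(t)-t+\sigma(t)\psi(u,v)\big).$$

Then $\phi_1=\phi_0$ near $E$, and $\phi_1-t$ has compact support. The derivative $\partial_t\phi_1$ equals $1+\sigma'\theta\psi>0$ for $|t|\ge t_*$, and equals $1-\theta+\theta\Gamma'$ otherwise. So $\partial_t\phi_1\ge0$, and the compact set $X=\{y\mid\partial_t\phi_1(y)=0\}$ satisfies

$$E\subset X\subset Z\times\mathbb R^{l+1}.$$

*Step 3: removing unwanted singular zeros.* Let $\hat y=(\hat t,\hat u,\hat v)\in X\setminus E$. Take an open box $\Delta\times V$ containing $\hat y$, of diameter at most $1$, whose closure misses $E$. Since $Z$ is closed and nowhere dense, there is a nondegenerate compact interval $J\subset\Delta\setminus Z$ to the right of $\hat t$.

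Choose a smooth $\alpha$ supported in $\Delta$, with $\alpha'(\hat t)>0$ and $\alpha'\ge0$ outside $J$. Choose a smooth $\beta\ge0$ supported in $V$, with $\beta(\hat u,\hat v)>0$. On $J\times\operatorname{supp}\beta$, the function $\partial_t\phi_1$ has a positive minimum. Hence a small positive multiple $\chi$ of $\alpha(t)\beta(u,v)$ satisfies

$$\|\chi\|_{C^2}\le1,\qquad\partial_t\chi\ge-\partial_t\phi_1\ \text{ everywhere},\qquad\partial_t\chi(\hat y)>0.$$

Select countably many such functions $\chi_i$, $i\ge1$, so that the open sets $\{\partial_t\chi_i>0\}$ cover $X\setminus E$. Put

$$\phi=\phi_1+\sum_i2^{-i-1}\chi_i.$$

Then $\phi\in C^2$, and $\phi-t$ has compact support. Off $X$ we have $\partial_t\phi\ge\frac12\partial_t\phi_1>0$. On $X\setminus E$, all $\partial_t\chi_i$ are nonnegative and at least one is positive, so again $\partial_t\phi>0$.

Consequently, every singular zero of $\phi+\lambda_1+\langle\lambda',u\rangle$ lies in $E$. On $E$, the functions $\phi$ and $\phi_0$ have the same values and gradients. Thus $T(\phi)=\Lambda(E)=K$. ∎

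**Theorem 3.1** *Let $K\subset\mathbb R^l$ be closed, and let $n=l+3$ or $n=2l+1$. Then $K$ is realized by the KKT system of a problem* (1.2) *in $n$ variables, with $f$ and $h$ homogeneous of degree two and with Lipschitz-continuous semismooth derivatives.*

**Proof.** *The case $n=l+3$.* Write $x=(z,v)$, where $z=(z_0,\dots,z_l)$ and $v\in\mathbb R^2$. The set

$$\widehat K=\{\omega\in\mathbb R^{l+1}\mid\omega_0=0\}\cup\{\tau(1,\lambda)\mid\tau\in\mathbb R,\ \lambda\in K\}$$

is closed. For each $i\in\{0,\dots,l\}$, fix an index $j=j(i)\ne i$. Denote by $z^i,\omega^i\in\mathbb R^{l-1}$ the vectors obtained from $z,\omega$ by deleting components $i$ and $j$. Apply Lemma 3.1 to the compact set

$$K_i=\{(\omega_j,\omega^i)\mid\omega\in\widehat K,\ \omega_i=\|\omega\|_\infty=1\},$$

obtaining $\phi_i=t+p_i$. Define

$$P_i(x)=\begin{cases}z_i+z_j\,p_i\big((z_i,z^i,v)/z_j\big),&z_j>0,\\ z_i,&z_j\le0,\end{cases}$$

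and let $U_i=\{x\mid z_j>0,\ (z_i,z^i,v)/z_j\in\operatorname{supp}p_i\}$.

The ratio $\|v\|/\|z\|$ is bounded on $U_i$. Translating $p_i$ in $v$ leaves $T(\phi_i)$ unchanged and can make this ratio uniformly as large as desired. Choosing the translations successively, we make the cones $U_i$ pairwise disjoint. Each $U_i\cup\{0\}$ is closed.

The mapping $P=(P_0,\dots,P_l)$ is homogeneous of degree one and $C^2$ off the origin. Set $(f(x),h(x))=\|x\|P(x)$. For $\omega=(1,\lambda)$, the singular zeros of $L_\lambda$ off the origin are those of $\langle\omega,P\rangle$.

Outside the cones $U_i$, this function is locally $\langle\omega,z\rangle$ and has no singular zeros. Near a point of $U_i$, it equals

$$z_j\big(\omega_i\phi_i(y)+\omega_j+\langle\omega^i,u\rangle\big),\qquad y=(z_i,z^i,v)/z_j,\quad u=z^i/z_j.$$

If $\omega_i=0$, the expression in parentheses is a nonzero affine function of $y$ and has no singular zeros. If $\omega_i\ne0$, it has a singular zero exactly when $(\omega_j,\omega^i)/\omega_i\in K_i$. Such a zero lies in $\operatorname{supp}p_i$, since $\partial_t\phi_i=1$ elsewhere.

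Thus $\lambda$ is critical exactly when $\omega\in\widehat K$ and $|\omega_i|=\|\omega\|_\infty$ for some $i$. This is equivalent to $\lambda\in K$.

*The case $n=2l+1$.* Write $x=(x_0,u,v)\in\mathbb R\times\mathbb R^l\times\mathbb R^l$. Every closed subset of a sphere is the zero set of a nonnegative $C^\infty$ function. So there is a function $\chi(x_0,u)\ge0$, homogeneous of degree two and smooth off the origin, whose zero set is $\widehat K$. Put

$$f(x)=\chi(x_0,u)-\langle u,v\rangle,\qquad h(x)=x_0v.$$

Then $L_\lambda(x)=\chi(x_0,u)+\langle x_0\lambda-u,v\rangle$.

Suppose that $L_\lambda'(x)=0$ and $x\ne0$. The derivative in $v$ gives $u=x_0\lambda$. If $x_0=0$, then $u=0$, and the derivative in $u$ gives $v=0$, which is impossible. So $x_0\ne0$, and $L_\lambda(x)=0$ yields $\chi(x_0,x_0\lambda)=0$, that is, $\lambda\in K$.

Conversely, if $\lambda\in K$, then $(1,\lambda)$ minimizes $\chi$. Hence $(1,\lambda,0)$ is a singular zero of $L_\lambda$. ∎

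In Theorem 3.1 the origin is only claimed to be stationary. For compact sets it can be made the unique global solution, with quadratic constraints that do not depend on the set.

**Theorem 3.2** *Write $x=(x_0,t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{l-1}\times\mathbb R^2$, and let $h(x)=(x_0^2,\,x_0u)$. For every compact $K\subset\mathbb R^l$ there is a function $f$, of class $C^2$ off the origin and with a locally Lipschitz-continuous semismooth gradient, such that $0$ is the unique global minimizer of $f$ subject to $h(x)=0$, and the KKT system of this problem realizes $K$.*

**Proof.** Take $\phi$ from Lemma 3.1, and put

$$\hat\phi(y)=\phi(t+\|u\|^2+\|v\|^2,\,u,\,v).$$

This change of variables preserves $u$, so $T(\hat\phi)=K$. The function $\hat p=\hat\phi-t-\|u\|^2-\|v\|^2$ has compact support. With $y=(t,u,v)$, define

$$f_0(x)=x_0t+\|u\|^2+\|v\|^2+x_0^2\,\hat p(y/x_0),\qquad f(x)=f_0(x)+t^4,$$

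where the term containing $\hat p$ is zero for $x_0=0$. That term vanishes near every nonzero point with $x_0=0$. Hence $f_0$ is $C^2$ off the origin, and it is homogeneous of degree two.

On the feasible set $\{x_0=0\}$ we have $f=\|u\|^2+\|v\|^2+t^4$, so $0$ is the unique global minimizer. The term $t^4$ does not affect (3.1), and we may test criticality with $f_0+\langle\lambda,h\rangle$.

For $x_0=0$, the gradient of this function is $(t+\langle\lambda',u\rangle,\,0,\,2u,\,2v)$, which vanishes only at the origin. For $x_0\ne0$, the function equals

$$x_0^2\big(\hat\phi(y/x_0)+\lambda_1+\langle\lambda',u/x_0\rangle\big).$$

Therefore $\mathcal K=T(\hat\phi)=K$. ∎

**Remark 3.1** For $r\ge1$, neither rank threshold in Theorem 2.1 can be relaxed. Take $l=r$, and let $K$ be a ball. In Theorem 3.2, the directions along which multipliers are critical are nonneutral and have $r(\xi)=l$. In the second construction of Theorem 3.1, they are neutral and have $r(\xi)=l$. Adding squares of new variables to $f$ increases $s$ and leaves $\mathcal K$ and these properties unchanged. So $\mathcal K_{s,r}$ can have positive measure whenever $1\le r\le s-3$, and $\mathcal K^0_{s,r}$ can have positive measure whenever $2\le2r\le s-1$.

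We return to the generality of [9], where neither part of (D) is assumed.

**Proposition 3.1**

(a) *If $n\le l$, every finite subset of $\mathbb R^l$ realized by* (1.1) *has at most two points.*

(b) *For $n=l+1$, every closed $K\subset\mathbb R^l$ is realized with quadratic $h$ and directionally differentiable $\Phi$.*

(c) *For $n=l+1$, every compact $K\subset\mathbb R^l$ is realized with quadratic $h$ and $\Phi=f'$.*

**Proof.** (a) Let $\mathcal G$ be the set of cluster points of $(\Phi(x),h'(x)^{\rm T})/\|x\|$ as $x\to0$. For $n\ge2$ it is a nested intersection of compact connected sets, and so is connected. For $n=1$ it is a union of two such intersections. By (3.1), $\lambda$ is critical exactly when

$$\mathcal G_\lambda=\{(a,G)\in\mathcal G\mid a+G\lambda=0\}$$

is nonempty.

Suppose that $\mathcal K$ is finite. Then $G$ is injective whenever $(a,G)\in\mathcal G_\lambda$, and hence invertible, since $n\le l$. In particular, the closed sets $\mathcal G_\lambda$ are pairwise disjoint. If $(\tilde a,\tilde G)\in\mathcal G$ is near $(a,G)\in\mathcal G_\lambda$, then $-\tilde G^{-1}\tilde a$ is a critical multiplier near $\lambda$, so it equals $\lambda$. Thus each $\mathcal G_\lambda$ is also open in $\mathcal G$, and at most two of these sets are nonempty.

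(b) Write $x=(x_0,t,u)$ with $u\in\mathbb R^{l-1}$. Let $h(x)=(x_0^2,x_0u)$ and $\Phi(x)=(-2t,\chi(x),-u)$. Then

$$\Psi(x,\lambda)=\big(2\lambda_1x_0+\langle\lambda',u\rangle-2t,\ \ \chi(x),\ \ x_0\lambda'-u\big).$$

The first and last blocks vanish exactly on the line spanned by $(1,\,\lambda_1+\|\lambda'\|^2/2,\,\lambda')$. The union of these lines over $\lambda\in K$, together with the hyperplane $x_0=0$, is a closed cone. Choose $\chi$ homogeneous of degree one and smooth off the origin, with this cone as its zero set. Then $\mathcal K=K$ by (3.1).

(c) Keep the same $h$. Let $f_0(x)=x_0t+\|u\|^2$ and

$$B_\lambda x=(x_0,\ t+\lambda_1x_0+\langle\lambda',u\rangle,\ u).$$

Then $h\circ B_\lambda=h$, and $f_0\circ B_\lambda=f_0+\langle\lambda,h\rangle$ is a nondegenerate quadratic form. In particular, $f_0$ realizes the empty set.

Let $K\ne\emptyset$. Choose smooth compactly supported functions $\theta_1(x_0,u)$ and $\theta_2(t)$ with values in $[0,1]$, equal to $1$ only at $(1,0)$ and at $0$, respectively. Require also that $|x_0-1|\le1/4$ on $\operatorname{supp}\theta_1$, and that $t\theta_2'(t)\le0$. Put $b(x)=-x_0t\,\theta_1(x_0,u)\theta_2(t)$ and $e=(1,0,0)$. Then $(f_0+b)'(e)=0$. Moreover,

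$$\partial_t(f_0+b)=x_0\big(1-\theta_1(\theta_2+t\theta_2')\big),$$

and on $\operatorname{supp}b$ this vanishes only at $e$.

Take a sequence $\{\lambda^j\}\subset K$ whose set of cluster points is $K$, and define

$$f(x)=f_0(x)+\sum_{j\ge1}4^{-j}\,b(2^jB_{\lambda^j}x).$$

The terms of the sum have disjoint supports, on which $\|x\|$ is comparable to $2^{-j}$. Their second derivatives are uniformly bounded, so $f'$ is Lipschitz-continuous.

Off these supports, $L_\lambda$ is the nondegenerate form $f_0\circ B_\lambda$. Near the $j$th support,

$$L_\lambda(x)=4^{-j}\big(f_0+b+\langle\lambda-\lambda^j,h\rangle\big)(2^jB_{\lambda^j}x).$$

The matrices $B_{\lambda^j}$ and their inverses are bounded. By (3.1) and compactness, $\lambda$ is therefore critical exactly when

$$(f_0+b)'(y)+h'(y)^{\rm T}(\lambda-\bar\lambda)=0$$

for some $y\in\operatorname{supp}b$ and $\bar\lambda\in K$. The $t$-component forces $y=e$. Since $h'(e)^{\rm T}$ is injective, the equation then reduces to $\lambda=\bar\lambda$. ∎

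Apply Corollary 2.2 to a ball and Proposition 3.1(a) to a three-point set. Together with the constructions above, this gives the exact number of variables.

**Corollary 3.1** *Let $l\ge1$. Among systems satisfying* (D), *the least $n$ for which every compact subset of $\mathbb R^l$ can be realized is*

$$\min\{l+3,\ 2l+1\},$$

*and the same $n$ suffices for all closed subsets. If the requirement $\Phi=f'$, or that of directional differentiability, or both, are dropped, the least $n$ for compact subsets is $l+1$.*

Our last example shows that the bound $\dim C\le3$ in Corollary 2.1 is exact. With a four-dimensional critical cone, MFCQ and quadratic growth need not provide even one noncritical multiplier.

**Example 3.1** Let $W$ be as in (3.2). Take a smooth $\theta:\mathbb R^3\to[0,1]$ that equals $1$ near $Z^3$ and has compact support in $\{W<2\}$. For $z=(z_0,z')\in\mathbb R\times\mathbb R^3$ with $z_0>0$, put $y=z'/z_0$ and

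$$\psi_1(z)=(1-\theta(y))\|z\|^2-\tfrac12\theta(y)W(y)z_0^2,\qquad\psi_2(z)=\psi_1(z)+\theta(y)z_0^2.$$

For $z_0=0$, let $\psi_1(z)=\psi_2(z)=\|z\|^2$. For $z_0<0$, let $\psi_1(z)=\psi_2(-z)$ and $\psi_2(z)=\psi_1(-z)$.

Both functions are homogeneous of degree two and $C^2$ off the origin. Since $\psi_2>0$ for $z_0>0$ and $\psi_1>0$ for $z_0<0$, there is $c>0$ such that $\max\{\psi_1(z),\psi_2(z)\}\ge c\|z\|^2$.

Consider the following problem in $x=(z,\tau)\in\mathbb R^5$:

$$\text{minimize }\ \tau\qquad\text{subject to }\ \psi_1(z)-\tau\le0,\quad\psi_2(z)-\tau\le0.$$

Its unique solution is $\bar x=0$. Assumption (D), MFCQ and quadratic growth all hold there, and

$$C=\mathbb R^4\times\{0\},\qquad\mathcal M=\{\mu\ge0\mid\mu_1+\mu_2=1\}.$$

Let $\mu\in\mathcal M$ with $\mu_2\le1/2$. By (3.2), there is $\hat y\in Z^3$ with $W(\hat y)=2\mu_2$. Near $\hat z=(1,\hat y)$,

$$\mu_1\psi_1(z)+\mu_2\psi_2(z)=z_0^2\big(\mu_2-\tfrac12W(z'/z_0)\big),$$

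and this function has a singular zero at $\hat z$. Hence (1.3) holds with $\xi=(\hat z,0)$, $d=0$ and $\zeta=0$. The case $\mu_1\le1/2$ is symmetric, using directions with $z_0<0$.

Thus $\mathcal K=\mathcal M$. The error bound (1.4) and upper Lipschitz stability fail at every multiplier.
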